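\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\textbf{Hysteresis and Reversals in Optimal Switching\\ at Poisson Times}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the switching regions of Liang and Wei depend on the Poisson intensity. There are two regimes, the state is a geometric Brownian motion, the profit difference is Lipschitz and strictly increasing, and the switching costs are constants for which both regions are nonempty. The logarithmic width of the band between the regions increases with the intensity at an explicit minimal rate, and this is the only restriction on the widths at finitely many intensities. The location of the band, in contrast, can approximate any continuous function on a compact interval of intensities. For a bounded profit difference and a relative round-trip cost of at least $\eta$, the largest possible number of reversals of the optimal direction of switching at one state is asymptotic to $\log^2(1/\eta)/(2\pi^2)$ as $\eta\downarrow0$.
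\end{abstract}

\section{Introduction}

Hysteresis is the basic qualitative feature of optimal switching. Since a round trip between two regimes is costly, there is a band of states in which the player keeps whichever regime she holds. In this paper, we ask how this band responds to liquidity, measured by the intensity $\lambda$ of a Poisson process that supplies the opportunities to switch.

When switching is always possible, the band was studied by Dixit \cite{Dixit}, Brekke and {\O}ksendal \cite{BO}, and Ly Vath and Pham \cite{LP}. Liang and Wei \cite{LW} introduced the Poisson constraint. For two regimes, a geometric Brownian motion and an increasing profit difference $F$, their Theorem 3.1 sorts the switching regions into five cases. The cases do not involve $\lambda$, and the theorem does not say how the regions move with $\lambda$. We investigate how far it can be strengthened in this direction.

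For optimal stopping at Poisson times, the answer is simple. A larger intensity raises the value and leaves the payoff unchanged, so the stopping region shrinks. We refer to Dupuis and Wang \cite{DW}, Lempa \cite{Lempa} and Hobson \cite{Hobson} for this model, and to \cite{HI} for its high-intensity limit. The argument breaks down in the fifth case of \cite{LW}, where both regions are nonempty and each value function is the payoff for the other. The difference of the values then solves the equation of a Poisson Dynkin game, as in Liang and Sun \cite{LS}. For such games, Lempa and Saarinen \cite{LSa} derived semi-explicit threshold solutions and their limits in the intensities. We know of no earlier general comparison of the widths of the band at two finite intensities, or of a bound on its oscillation. All our results concern this fifth case.

Section 2 treats the width $w(\lambda)$, the logarithm of the ratio of the two thresholds. We find an explicit function $Q$, increasing in $w$ and decreasing in $\lambda$, such that $Q(w(\lambda),\lambda)$ is strictly increasing. Conversely, all finite lists of widths that obey this rule occur (see Theorem \ref{T1}). The main point is that the derivative of the difference of the values is a positive supersolution. A Harnack inequality then shows that, when both thresholds move in the same direction, the leading one moves faster.

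Section 3 treats the location of the band, which can approximate any continuous curve on a compact interval of intensities. Hence, as $\lambda$ grows, a fixed state may pass back and forth between the two switching regions. This resembles the reswitching of techniques under changes of the interest rate (see Samuelson \cite{Sam}). Suppose that $F$ is bounded and that the interest on the round-trip cost is at least $\eta F(\infty)$. We prove that the maximal number of such reversals is
\[
\frac{1}{2\pi^2}\log^2\frac1\eta+O\Big(\log\frac1\eta\,\log\log\frac1\eta\Big)
\]
(see Theorem \ref{T2}). The main point here is that each reversal forces an oscillation of definite size in a bounded analytic function. The use of Blaschke products, and the spacing of their zeros, come from the work of Newman \cite{Newman} and Ganelius \cite{Gan} on rational approximation. The reduction to a single equation is taken from \cite{LW}.

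The model is set up at the start of Section 2. The proofs of two auxiliary propositions are deferred to the Appendix.

\section{The Optimal Switching Model}

Let $dX_s=bX_sds+\sigma X_sdW_s$ with $X_0=x>0$. Let $T_1<T_2<\cdots$ be the arrival times of an independent Poisson process with intensity $\lambda>0$, and put $T_0=0$. The player starts in regime $\iota_0=i\in\{1,2\}$. At each $T_k$, $k\ge1$, she chooses a regime $\iota_k$ using the history of both processes. Her value is
\begin{equation}\label{value}
v^i_\lambda(x)=\sup_{(\iota_k)}\mathbf E\sum_{k\ge0}\Big[\int_{T_k}^{T_{k+1}}e^{-rs}h^{\iota_k}(X_s)ds-e^{-rT_{k+1}}g^{\iota_k\iota_{k+1}}\Big].
\end{equation}
The parameters $(b,\sigma,r)$ are fixed throughout. We call $(h^1,h^2,g^{12},g^{21})$ the \emph{data}.

\begin{assumption}\label{A1}
We have $\sigma>0$ and $r>\max\{b,0\}$.
\end{assumption}

\begin{assumption}\label{A2}
The profits $h^1,h^2$ are nonnegative, Lipschitz and zero at the origin, and $F=h^2-h^1$ is strictly increasing. The costs are constants with $g^{11}=g^{22}=0$ and
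\[
0<-rg^{21}<rg^{12}<F(\infty).
\]
\end{assumption}

This is the fifth case of \cite[Theorem 3.1]{LW}, where $r$ is denoted by $a_1$. That paper also imposes a square integrability condition, which for bounded profits holds when $2.5\lambda<r$. We do not need it, and we allow every $\lambda>0$. The switching regions are
\[
\mathcal S^i_\lambda=\{x>0:\ v^i_\lambda(x)\le v^j_\lambda(x)-g^{ij}\},\qquad j=3-i.
\]

\subsection{The Threshold Equations}

Let $P>0>-N$ be the roots of $\frac12\sigma^2y(y-1)+by=r+\lambda$, and let $p,n$ be the values of $P,N$ at $\lambda=0$. Assumption \ref{A1} gives $p>1$.

Changing the unit of time leaves the roots and the values unchanged, so in all proofs we take $\sigma^2=2$. The generator of $\log X$ is then $\mathcal A=\partial^2+\kappa\partial$ with $\kappa=b-1$, and
\[
r+\lambda-\mathcal A=(P-\partial)(N+\partial),\quad PN=r+\lambda,\quad N-P=\kappa,\quad \frac{dP}{d\lambda}=\frac{dN}{d\lambda}=\frac1{P+N}.
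\]
The inverse of $r+\lambda-\mathcal A$ is
\begin{equation}\label{res}
R_\lambda\phi(\xi)=\frac1{P+N}\int_0^\infty\big[e^{-Py}\phi(\xi+y)+e^{-Ny}\phi(\xi-y)\big]dy.
\end{equation}
We write
\[
f(\xi)=F(e^\xi),\quad D(\xi)=v^2_\lambda(e^\xi)-v^1_\lambda(e^\xi),\quad l=-g^{21},\quad u=g^{12},\quad g=u-l.
\]
Thus $g>0$ is the round-trip cost. Let $\Pi$ be the projection of $\mathbb R$ onto $[l,u]$, and put
\[
d_+(\xi,\lambda)=\int_0^\infty e^{-Py}\big(f(\xi+y)-ru\big)dy,\qquad
d_-(\xi,\lambda)=\int_0^\infty e^{-Ny}\big(rl-f(\xi-y)\big)dy.
\]

\begin{proposition}\label{P1}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, and let $\lambda>0$. There are real numbers $\alpha<\beta$ such that $\mathcal S^2_\lambda=(0,e^\alpha]$ and $\mathcal S^1_\lambda=[e^\beta,\infty)$, and
\begin{equation}\label{fix}
D=R_\lambda[f+\lambda\Pi(D)],\qquad D'=R_\lambda[f'+\lambda\mathbf 1_{(\alpha,\beta)}D']>0.
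\end{equation}
Moreover, $(\alpha,\beta)$ is the only pair with $\alpha<\beta$ for which the problem
\begin{equation}\label{match}
\begin{gathered}
(r-\mathcal A)Y=f\quad\text{on }[\alpha,\beta],\\
Y(\alpha)=l,\quad Y'(\alpha)=d_-(\alpha,\lambda),\quad Y(\beta)=u,\quad Y'(\beta)=d_+(\beta,\lambda)
\end{gathered}
\end{equation}
has a solution, and that solution is $D$.
\end{proposition}

The threshold structure is the one found in \cite{LW}. The Appendix gives a proof that covers all intensities. From now on, $d_-$ and $d_+$ without arguments are evaluated at $(\alpha,\lambda)$ and $(\beta,\lambda)$ respectively.

\subsection{The Width of the Band: Main Results}

Put $w(\lambda)=\beta(\lambda)-\alpha(\lambda)$. If $b\ge\sigma^2/2$, define
\begin{equation}\label{Q}
Q(w,\lambda)=\frac{ne^{pw}+pe^{-nw}}{p+n}+\frac{pn}{N}\cdot\frac{e^{pw}-e^{-nw}}{p+n}.
\end{equation}
If $b<\sigma^2/2$, interchange $(p,P)$ with $(n,N)$ in this formula. For example, when $b=\sigma^2/2$,
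\[
Q(w,\lambda)=\cosh(pw)+\sqrt{r/(r+\lambda)}\,\sinh(pw).
\]
The function $Q$ does not depend on the data. It equals $1$ at $w=0$. For $w>0$ it is strictly increasing in $w$ and strictly decreasing in $\lambda$.

\begin{theorem}\label{T1}
Suppose that Assumption \ref{A1} holds.
\begin{enumerate}
\item If the data satisfy Assumption \ref{A2}, then $w$ is continuously differentiable and
\[
\frac{d}{d\lambda}Q(w(\lambda),\lambda)>0\qquad\text{for all }\lambda>0.
\]
In particular, $w$ is strictly increasing.
\item Let $0<\lambda_1<\cdots<\lambda_k$ and $w_1,\dots,w_k>0$ satisfy $Q(w_1,\lambda_1)<\cdots<Q(w_k,\lambda_k)$. Then there are data satisfying Assumption \ref{A2}, with bounded profits, such that $w(\lambda_i)=w_i$ for every $i$.
\end{enumerate}
\end{theorem}

The proof rests on a formula for the velocities of the thresholds, which is established in the next subsection. To state it, put
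\[
M=N+p=P+n,\qquad m=N-n=P-p,\qquad \gamma=M-m=p+n,
\]
\[
z=e^{-\gamma w},\qquad J=M-mz,\qquad \Delta=M^2-m^2z.
\]
All these quantities are positive.

\begin{lemma}\label{L1}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and $\sigma^2=2$. Then $-ND'\le D''\le PD'$ on $\mathbb R$, and for $0\le y\le w$,
\begin{equation}\label{harnack}
D'(\alpha+y)\le d_-\frac{Me^{py}-me^{-ny}}{\gamma},\qquad D'(\beta-y)\le d_+\frac{Me^{ny}-me^{-py}}{\gamma}.
\end{equation}
The thresholds are continuously differentiable in $\lambda$, with
\begin{equation}\label{vel}
\alpha'=\frac J\Delta(\theta_+\tau_+-\tau_-),\qquad \beta'=\frac J\Delta(\tau_+-\theta_-\tau_-).
\end{equation}
Here $\theta_\pm\in(0,1]$ satisfy $1-\theta_+\theta_-=(1-z)\Delta/J^2$, and
\begin{equation}\label{tau}
\begin{aligned}
\tau_+&=\frac1{P(P+N)}\Big(1+\frac1{d_+}\int_0^\infty ye^{-Py}f'(\beta+y)dy\Big),\\
\tau_-&=\frac1{N(P+N)}\Big(1+\frac1{d_-}\int_0^\infty ye^{-Ny}f'(\alpha-y)dy\Big).
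\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
1. By (\ref{vel}),
\[
w'=\frac J\Delta\big[(1-\theta_+)\tau_++(1-\theta_-)\tau_-\big].
\]
Both coefficients in the bracket are nonnegative. Their sum is at least $1-\theta_+\theta_->0$, because $(1-\theta_+)(1-\theta_-)\ge0$. The integrals in (\ref{tau}) are positive, so
\begin{equation}\label{rate}
w'>\frac{1-z}{J(P+N)\max\{P,N\}}.
\end{equation}
If $\kappa\ge0$, then $\max\{P,N\}=N$, and (\ref{Q}) gives
\[
\partial_wQ=\frac{re^{pw}J}{\gamma N},\qquad \partial_\lambda Q=-\frac{re^{pw}(1-z)}{\gamma N^2(P+N)}.
\]
So (\ref{rate}) says that $w'\partial_wQ+\partial_\lambda Q>0$. If $\kappa<0$, interchange $(p,P)$ with $(n,N)$, which does not affect $J$ or $z$.

2. We first solve the problems (\ref{match}) when $Q$ is given by (\ref{Q}). This construction works for arbitrary $p,n>0$. The idea is to let one large, distant rise of $f$ pull the band up a staircase.

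Write $Q_i=Q(w_i,\lambda_i)$ and $Q_i'=\partial_wQ(w_i,\lambda_i)$, and let $P_i,N_i$ correspond to $\lambda_i$. Take $u=l+1/r$, with $l$ so large that the levels $\rho_i^*=rl-1/(Q_i-1)$ satisfy
\[
0<\rho_1^*<\cdots<\rho_k^*<rl.
\]
Put $q_i^*=(rl-\rho_i^*)Q_i'/r+(ru-\rho_i^*)/P_i>0$. Let $(\rho,q)$ range over a closed ball centred at $(\rho^*,q^*)\in\mathbb R^{2k}$, so small that $0<\rho_1<\cdots<\rho_k$ and all $q_i>0$ on it.

Choose $\mu_1>1/P_1>\mu_2>1/P_2>\cdots>\mu_k>1/P_k$. Put $S(y)=\min\{y^+,1\}$ and $f_0(\xi)=\int_{-\infty}^\xi e^{-|y|}dy$. For large $K$, and with $\rho_0=0$, define
\[
f(\xi)=\sum_{i=1}^k(\rho_i-\rho_{i-1})S(\xi+K\mu_i)+e^KS(\xi)+K^{-1}f_0(\xi).
\]
Define $\beta_i$ by $e^{K+P_i\beta_i}\int_0^\infty e^{-P_iy}S(y)dy=q_i$, and put $\alpha_i=\beta_i-w_i$. Then $\beta_i=-K/P_i+O(1)$. The first $i$ ramps of $f$ lie to the left of $[\alpha_i,\beta_i]$ and the others lie to its right, all at distances of order $K$. Hence, as $K\to\infty$, uniformly on the ball, $f\to\rho_i$ on $[\alpha_i,\beta_i]$ and
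\[
d_-(\alpha_i,\lambda_i)\to\frac{rl-\rho_i}{N_i},\qquad d_+(\beta_i,\lambda_i)\to\frac{\rho_i-ru}{P_i}+q_i.
\]

Let $Y_i$ solve the differential equation in (\ref{match}) with the two conditions at $\alpha_i$. Since $\partial_wQ(0,\lambda_i)=r/N_i$, the function $rY_i(\alpha_i+\cdot)$ converges in $C^1[0,w_i]$ to $\rho_i+(rl-\rho_i)Q(\cdot,\lambda_i)$. Therefore
\begin{align*}
rY_i(\beta_i)-ru&=(rl-\rho_i)(Q_i-1)-1+o(1),\\
Y_i'(\beta_i)-d_+(\beta_i,\lambda_i)&=(rl-\rho_i)Q_i'/r+(ru-\rho_i)/P_i-q_i+o(1).
\end{align*}
The leading terms form an invertible affine map of $(\rho,q)$ that vanishes at $(\rho^*,q^*)$. The remainders are continuous and uniformly small. By Brouwer's fixed point theorem, for large $K$ all $2k$ left-hand sides vanish at some point of the ball.

The resulting $f$ is bounded and strictly increasing, with $f(-\infty)=0$, $f(\infty)>ru$ and $f'=O(e^{-|\xi|})$. So $h^1=0$ and $h^2=f\circ\log$ satisfy Assumption \ref{A2}. If $\kappa\ge0$, Proposition \ref{P1} completes the proof.

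If $\kappa<0$, run the construction with $(p,P)$ and $(n,N)$ interchanged. Then replace $f(\xi)$, $rl$, $ru$, $\alpha_i$, $\beta_i$ by
\[
f(\infty)-f(-\xi),\quad f(\infty)-ru,\quad f(\infty)-rl,\quad -\beta_i,\quad -\alpha_i.
\]
The listed properties of $f$ are preserved, and $f(\infty)/r-Y_i(-\xi)$ solves (\ref{match}) for the original roots.
\end{proof}

In financial terms, a player who expects another opportunity soon is more willing to wait. This need not make both switching regions smaller, but it always increases the ratio of the entry threshold to the exit threshold.

\subsection{The Motion of the Thresholds: Proof of Lemma \ref{L1}}

By (\ref{fix}), $H=D'$ is the image under $R_\lambda$ of a nonnegative function. Let $H_+$ and $H_-$ be the two nonnegative terms in (\ref{res}). Then $H'=PH_+-NH_-$, so $-NH\le H'\le PH$.

On the band, $(r-\mathcal A)H=f'\ge0$ almost everywhere. By variation of constants,
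\[
\gamma H(\alpha+y)\le(ne^{py}+pe^{-ny})H(\alpha)+(e^{py}-e^{-ny})H'(\alpha).
\]
Inserting $H(\alpha)=d_-$ and $H'(\alpha)\le Pd_-$ gives the first bound in (\ref{harnack}). The second follows in the same way from $H'(\beta)\ge-Nd_+$.

Next, integrate the equation in (\ref{match}) against $e^{-py}$ and $e^{ny}$. This shows that (\ref{match}) is solvable if and only if $E_1=E_2=0$, where
\begin{align*}
E_1&=e^{-p\alpha}(nl+d_-)-e^{-p\beta}(nu+d_+)-\int_\alpha^\beta e^{-py}f(y)dy,\\
E_2&=e^{n\beta}(pu-d_+)-e^{n\alpha}(pl-d_-)-\int_\alpha^\beta e^{ny}f(y)dy.
\end{align*}
These are $C^1$ functions of $(\alpha,\beta,\lambda)$. We have
\[
\partial_\beta d_+=Pd_+-f(\beta)+ru,\qquad \partial_\alpha d_-=-Nd_-+rl-f(\alpha).
\]
Differentiating $Pd_+=f(\beta)-ru+\int_0^\infty e^{-Py}f'(\beta+y)dy$ in $\lambda$ gives $\partial_\lambda d_+=-\tau_+d_+$. Likewise $\partial_\lambda d_-=-\tau_-d_-$. At the thresholds, therefore,
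\[
\frac{\partial(E_1,E_2)}{\partial(\alpha,\beta,\lambda)}=
\begin{pmatrix}
-Md_-e^{-p\alpha}&-md_+e^{-p\beta}&\tau_+d_+e^{-p\beta}-\tau_-d_-e^{-p\alpha}\\
-md_-e^{n\alpha}&-Md_+e^{n\beta}&\tau_+d_+e^{n\beta}-\tau_-d_-e^{n\alpha}
\end{pmatrix}.
\]
The first two columns have determinant $d_-d_+e^{n\beta-p\alpha}\Delta>0$. By the implicit function theorem and the uniqueness in Proposition \ref{P1}, the thresholds are $C^1$. Solving the linear system for $(\alpha',\beta')$ gives (\ref{vel}) with
\[
\theta_+=\frac{\gamma e^{-pw}d_+}{Jd_-},\qquad \theta_-=\frac{\gamma e^{-nw}d_-}{Jd_+}.
\]
At $y=w$, the bounds (\ref{harnack}) say precisely that $\theta_\pm\le1$. Finally, $\theta_+\theta_-=\gamma^2z/J^2$, and $J^2-\gamma^2z=(1-z)\Delta$ by expansion.\qed

\section{The Location of Switching Regions}

We say that a state $x$ has \emph{$k$ reversals} if there are intensities $0<\lambda_0<\cdots<\lambda_k$ at which $x$ belongs alternately to $\mathcal S^1_{\lambda_i}$ and $\mathcal S^2_{\lambda_i}$, starting with either. Each reversal requires the entire band to cross $x$.

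For $0<\eta<1$, let $\nu(\eta)$ be the supremum of the number of reversals over all states and all data that satisfy Assumption \ref{A2} and
\begin{equation}\label{eta}
r(g^{12}+g^{21})\ge\eta F(\infty).
\end{equation}
Condition (\ref{eta}) forces $F$ to be bounded. It is unaffected by the units of time and money.

\begin{theorem}\label{T2}
Suppose that Assumption \ref{A1} holds.
\begin{enumerate}
\item Let $I\subset(0,\infty)$ be a compact interval, $\chi:I\to\mathbb R$ a continuous function and $\varepsilon>0$. There are data satisfying Assumption \ref{A2}, with bounded profits, such that
\[
\chi-\varepsilon<\alpha<\beta<\chi+\varepsilon\quad\text{on }I.
\]
\item With $L=\log(1/\eta)$,
\[
\nu(\eta)=\frac{L^2}{2\pi^2}+O(L\log L)\qquad\text{as }\eta\downarrow0,
\]
where the implied constant depends only on $(b,\sigma,r)$.
\end{enumerate}
\end{theorem}

Part 1 produces arbitrarily many reversals inside any interval of intensities, including the range $2.5\lambda<r$ covered by \cite{LW}. Part 2 counts reversals over all $\lambda>0$. It says that the largest relative cost compatible with $k$ reversals is $\exp(-\pi\sqrt{2k}+O(\log k))$. Theorems \ref{T1} and \ref{T2} treat width and location separately, and we do not claim that both can be prescribed at once.

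In the rest of this section, $c$ and $C$ denote positive constants that depend only on $(b,\sigma,r)$.

\subsection{The Construction of Reversals: Proof of Part 1 and of the Lower Bound}

Both constructions use the following lemma, which reduces them to a linear problem.

\begin{lemma}\label{L2}
Suppose that Assumption \ref{A1} holds, and let $g>0$. Let $\phi:\mathbb R\to\mathbb R$ be nondecreasing and constant near each of $\pm\infty$, with $\phi(-\infty)\le-rg$ and $\phi(\infty)\ge rg$. There are data satisfying Assumption \ref{A2}, with $h^1=0$, round-trip cost $g$ and $F(\infty)\le2(\phi(\infty)-\phi(-\infty))$, such that for all $\lambda$ and $\xi$,
\[
R_\lambda\phi(\xi)\ge2g\ \Rightarrow\ \xi>\beta(\lambda),\qquad R_\lambda\phi(\xi)\le-2g\ \Rightarrow\ \xi<\alpha(\lambda).
\]
\end{lemma}

\begin{proof}
Put $\phi_\delta=\delta^{-1}\int_0^\delta\phi(\cdot+y)dy$ and $\tilde\phi=\phi_\delta+\delta f_0$, with $f_0$ as in the proof of Theorem \ref{T1}. For small $\delta>0$ and all $\lambda$,
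\[
|R_\lambda(\tilde\phi-\phi)|\le\|\phi_\delta-\phi\|_{L^1}/\gamma+2\delta/r\le g.
\]
Take $f=\tilde\phi-\phi(-\infty)$, and determine $l,u$ by $u-l=g$ and $r(l+u)/2=-\phi(-\infty)$. For small $\delta$ these data have the required properties. By (\ref{fix}),
\[
D-\frac{l+u}2=R_\lambda\tilde\phi+\lambda R_\lambda\Big[\Pi(D)-\frac{l+u}2\Big].
\]
The last term has modulus less than $g/2$. So $R_\lambda\phi\ge2g$ implies $D>u$, and $R_\lambda\phi\le-2g$ implies $D<l$.
\end{proof}

\noindent\textbf{Following a given curve}

Fix $K>\max_I|\chi|+\varepsilon$. Choose a continuous function $\omega>0$ on $[0,1]$ such that
\[
\omega\Big(\frac1{1+e^P}\Big)=\frac NPe^{(P+N)\chi(\lambda)}\qquad\text{for }\lambda\in I.
\]
Let $\omega_k$ be its $k$th Bernstein polynomial, and define
\[
\phi=\sum_{i=0}^k\binom ki\Big(\mathbf 1_{[K+i,\infty)}-\omega(i/k)e^{\kappa(K+i)}\mathbf 1_{(-\infty,-K-i)}\Big).
\]
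Since $N=P+\kappa$, formula (\ref{res}) gives, for $|\xi|<K$,
\[
R_\lambda\phi(\xi)=\frac{e^{-PK}(1+e^{-P})^k}{P+N}\Big[\frac{e^{P\xi}}P-\frac{e^{-N\xi}}N\,\omega_k\Big(\frac1{1+e^P}\Big)\Big].
\]
As $k\to\infty$, the bracket converges to $P^{-1}e^{P\xi}(1-e^{(P+N)(\chi(\lambda)-\xi)})$, uniformly in $\lambda\in I$ and $|\xi|<K$. Fix $k$ large. Then $\pm R_\lambda\phi(\chi(\lambda)\pm\varepsilon)$ are bounded below on $I$ by a positive number. Lemma \ref{L2} with a small $g$ proves part 1.\qed

\medskip
\noindent\textbf{The lower bound for $\nu(\eta)$}

We need a known estimate from linear systems theory (see Glover, Curtain and Partington \cite{GCP}). A short proof is included in the Appendix.

\begin{proposition}\label{P2}
Let $a_1,\dots,a_k>0$ be distinct, and $B(P)=\prod_{j=1}^k\frac{P-a_j}{P+a_j}$. Then $B(P)=1+\int_0^\infty e^{-Py}\psi(y)dy$ for a real continuous function $\psi$ with $\|\psi\|_{L^1}\le2k$.
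\end{proposition}

Define $G(t)=\log\coth(|t|/2)=2\sum_{j\text{ odd}}e^{-j|t|}/j$, where $j\geq1$. Then
\begin{equation}\label{G}
\Big|\frac{e^t-e^s}{e^t+e^s}\Big|=e^{-G(t-s)},\qquad \int_{\mathbb R}G(t)dt=\frac{\pi^2}2.
\end{equation}
Let $k$ be large. Put $y(a)=\pi\sqrt{a/2}$ and $t^*=y(k+1)+\log k$, and set
\[
s_j=t^*-y(j)\quad(1\le j\le k),\qquad t_i=t^*-y(i+\tfrac12)\quad(0\le i\le k).
\]
Take $a_j=e^{s_j}$ in Proposition \ref{P2}. The points $P_i=e^{t_i}\ge k$ interlace with the zeros of $B$, so $B(P_i)$ has sign $(-1)^i$.

To bound $|B(P_i)|$, note that $a\mapsto G(y(i+\frac12)-y(a))$ increases up to $i+\frac12$ and decreases afterwards. Its values at $a=i$ and $a=i+1$ are each at most $\frac12\log k+C$. Comparing the other terms with an integral, we obtain
\begin{align*}
\sum_jG(t_i-s_j)&\le\log k+C+\frac4{\pi^2}\int_0^\infty G(t^*-t_i-y)\,y\,dy\\
&\le\log k+C+2(t^*-t_i).
\end{align*}
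By (\ref{G}), this gives
\begin{equation}\label{Blow}
(-1)^iB(P_i)\ge c\,k^{-3}e^{-\pi\sqrt{2k}}P_i^2.
\end{equation}

We now build a monotone function whose resolvent reproduces $B$. Put
\[
U(y)=1+\int_0^y\psi,\qquad V(y)=e^{|\kappa|y}\Big(1+\int_0^y|\psi|\Big).
\]
Define $\phi(0)=0$ and, for $0<y\le1$,
\[
\phi(y)=U(y)+V(y),\qquad \phi(-y)=-e^{\kappa y}V(y).
\]
Extend $\phi$ by its values at $\pm1$. Then $\phi$ is nondecreasing and $|\phi|\le Ck$, while $\phi(-\infty)\le-1$ and $\phi(\infty)\ge2$.

At $\xi=0$, the integrand in (\ref{res}) equals $e^{-Py}U(y)$ for $0<y\le1$. Also $\int_0^\infty e^{-Py}U(y)dy=B(P)/P$. Hence
\[
R_\lambda\phi(0)=\frac{B(P)+O(ke^{-P})}{P(P+N)}.
\]
Since $P_i\ge k>p$, each $P_i$ corresponds to a positive intensity, and the error term is negligible compared with (\ref{Blow}). At these $k+1$ intensities we thus have $(-1)^iR_\lambda\phi(0)\ge2g$, where $g=c\,k^{-3}e^{-\pi\sqrt{2k}}$.

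By Lemma \ref{L2}, the state $x=1$ has $k$ reversals for some data with
\[
rg/F(\infty)\ge c\,k^{-4}e^{-\pi\sqrt{2k}}.
\]
Taking the largest $k$ for which the right-hand side is at least $\eta$, we conclude that $\nu(\eta)\ge L^2/(2\pi^2)-CL\log L$.\qed

\subsection{The Number of Reversals: Proof of the Upper Bound}

Fix data satisfying Assumption \ref{A2} and (\ref{eta}), with $L\ge1$, and a state $x=e^\xi$. By scaling we may assume that $F(\infty)=1$, so $rg\ge\eta$.

We parametrize the intensity by $\zeta=\min\{P,N\}>\min\{p,n\}$. Each of $P$, $N$, $M$ lies between $\zeta$ and $C\zeta$. Define
\[
\Psi(\zeta)=(r+\lambda)R_\lambda f(\xi)-\frac{r(l+u)}2.
\]
Integration by parts gives
\[
\Psi=f(\xi)-\frac{r(l+u)}2+\frac N{P+N}\int_0^\infty e^{-Py}f'(\xi+y)dy-\frac P{P+N}\int_0^\infty e^{-Ny}f'(\xi-y)dy.
\]
Here $\{P,N\}=\{\zeta,\zeta+|\kappa|\}$ and $\int f'=1$. So $\Psi$ extends analytically to $\operatorname{Re}\zeta>0$, with $|\Psi|\le2$.

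The next lemma shows that a reversal makes $\Psi$ large. Its factor $\zeta^2$ is needed for the sharp constant.

\begin{lemma}\label{L3}
In the above setting, if $x\in\mathcal S^1_\lambda\cap\mathcal S^2_{\lambda'}$ for some $\lambda'>\lambda$, then $\Psi(\zeta)\ge c\,\eta\zeta^2/L^2$ at $\zeta=\zeta(\lambda)$. If $x\in\mathcal S^2_\lambda\cap\mathcal S^1_{\lambda'}$ for some $\lambda'>\lambda$, the same bound holds for $-\Psi(\zeta)$.
\end{lemma}

\begin{proof}
We first bound the speed of the thresholds at an arbitrary intensity. Integrating (\ref{harnack}) over the band gives $\eta\le rg\le C\zeta e^{\gamma w}d_\pm$. By (\ref{fix}),
\[
\int_0^\infty e^{-Py}f'(\beta+y)dy\le(P+N)d_+.
\]
Split the first integral in (\ref{tau}) at $y_0=(L+\gamma w)/P\ge1/P$. Then
\[
\int_0^\infty ye^{-Py}f'(\beta+y)dy\le y_0(P+N)d_++y_0\eta e^{-\gamma w}\le C(L+w)d_+.
\]
The second integral is treated in the same way, so $\tau_\pm\le C(L+w)/\zeta^2$. Since $J/\Delta\le1/M$, formula (\ref{vel}) yields
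\[
|\alpha'|+|\beta'|\le C(L+w)/\zeta^3.
\]

As $d\lambda=(P+N)d\zeta$, the integral of $\zeta^{-3}$ over the intensities above $\lambda$ is at most $C/\zeta(\lambda)$. By Gronwall's inequality, $L+w$ grows by at most a constant factor over these intensities. So each threshold travels at most $C(L+w(\lambda))/\zeta(\lambda)$.

Under either hypothesis of the lemma, one threshold travels at least $w(\lambda)$. Hence $w\le C(L+w)/\zeta$ at $\lambda$. For a sufficiently large constant $C_1$, it follows that
\begin{equation}\label{thin}
\zeta\ge C_1L\quad\Longrightarrow\quad w\le1,\quad \zeta w\le CL,\quad \lambda\ge\zeta^2/2.
\end{equation}

Now let $x\in\mathcal S^1_\lambda$. The other case is symmetric. We have $R_\lambda f(\xi)\ge R_\lambda f(\beta)$ and $D(\beta)=u$. So (\ref{fix}) gives
\begin{align*}
\Psi&\ge\frac{rg}2+\lambda(r+\lambda)R_\lambda[u-\Pi(D)](\beta)\\
&=\frac{rg}2+\frac{\lambda P}{P+N}\int_0^we^{-Ny}D'(\beta-y)dy.
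\end{align*}
If $\zeta<C_1L$, the term $rg/2$ suffices. Otherwise (\ref{thin}) applies, and integrating (\ref{harnack}) with $w\le1$ gives $g\le Cd_+w(1+\zeta w)$. Moreover, $D''\le PD'$ implies $D'(\beta-y)\ge e^{-Py}d_+$. Therefore
\[
\int_0^we^{-Ny}D'(\beta-y)dy\ge\frac{d_+w}{1+(P+N)w}\ge\frac{cg}{(1+\zeta w)^2}\ge\frac{c\eta}{L^2}.
\]
Together with $\lambda\ge\zeta^2/2$, this proves the lemma.
\end{proof}

Suppose that $x$ has $k\ge2$ reversals, at $\lambda_0<\cdots<\lambda_k$. We now write $t_i=\log\zeta(\lambda_i)$ for $0\le i<k$. By Lemma \ref{L3}, the values $\Psi(e^{t_i})$ alternate in sign. So $\Psi$ has zeros $e^{s_j}$ with $t_{j-1}<s_j<t_j$ for $1\le j<k$.

Dividing $\Psi$ by the Blaschke product with these zeros preserves the bound $2$ on the half-plane. By (\ref{G}),
\[
|\Psi(e^t)|\le2\exp\Big(-\sum_jG(t-s_j)\Big).
\]
Comparing this with Lemma \ref{L3}, we find that for $t^*=L/2+\log L+C$,
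\begin{equation}\label{pot}
0\le\sum_jG(t_i-s_j)<2(t^*-t_i),\qquad 0\le i<k.
\end{equation}
Thus all $t_i$ lie in $(t_*,t^*)$, where $t_*=\log\min\{p,n\}$. Put $\Lambda=t^*-t_*=L/2+O(\log L)$.

For $a>0$, let $A(y)$ be the number of points $t_i$ in $[y,y+a]$. By interlacing, this interval contains at least $(A(y)-1)^+$ of the points $s_j$. The set of $y$ for which it contains both $t_i$ and $s_j$ has length $(a-|t_i-s_j|)^+$, and $y\le t_i$ on this set. Hence
\begin{equation}\label{cs}
\sum_{i,j}\frac{(a-|t_i-s_j|)^+}{2(t^*-t_i)}\ge\int_{t_*-a}^{t^*}\frac{[(A(y)-1)^+]^2}{2(t^*-y)}dy\ge\Big[\Big(\frac{ka}{\Lambda+a}-1\Big)^+\Big]^2.
\end{equation}
The last step is the Cauchy--Schwarz inequality, since $\int A=ka$ and $\int2(t^*-y)dy=(\Lambda+a)^2$ over this range. The right-hand side of (\ref{cs}) is at least
\[
\frac{k^2a^2}{\Lambda^2}\Big(1-\frac{2a}\Lambda\Big)-\frac{2ka}\Lambda.
\]

Finally, $G''(a)=\cosh a/\sinh^2a>0$ for $a>0$, and
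\[
G(t)=\int_0^\infty(a-|t|)^+G''(a)da,\qquad \int_0^\infty a^2G''(a)da=\frac{\pi^2}2.
\]
Multiply (\ref{cs}) by $G''(a)$ and integrate over $a\ge1/\Lambda$. By (\ref{pot}), the left-hand side is at most $k$. For large $\Lambda$ we obtain
\[
k\ge\frac{k^2}{\Lambda^2}\Big(\frac{\pi^2}2-\frac C\Lambda\Big)-\frac{Ck\log\Lambda}\Lambda.
\]
Therefore $k\le2\Lambda^2/\pi^2+C\Lambda\log\Lambda\le L^2/(2\pi^2)+CL\log L$. This completes the proof of Theorem \ref{T2}.\qed

\medskip
The financial mechanism is that a decision binds the player until the next arrival. When the round-trip cost is small, she in effect compares the two regimes at the discount rate $r+\lambda$. Changing $\lambda$ changes the weights of distant gains and distant losses, and their balance can tip repeatedly. The round-trip cost prevents the small oscillations of this balance from changing her decision.

\appendix
\section{Appendix}

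\subsection{Proof of Proposition \ref{P1}}

Let $\phi$ be continuous and $O(1+e^\xi)$. Since $p>1$, for every $\lambda\ge0$ the function $R_\lambda\phi$ is the unique $C^2$ solution of $(r+\lambda-\mathcal A)Y=\phi$ that is $O(1+e^\xi)$.

The map $Y\mapsto R_\lambda[f+\lambda\Pi(Y)]$ is a contraction of $R_\lambda f+C_b(\mathbb R)$ in the uniform distance, with constant $\lambda/(r+\lambda)$. It preserves monotonicity, so its fixed point $\hat D$ is nondecreasing. In the variable $\xi=\log x$, define
\[
\hat v^1=R_0[h^1+\lambda(\hat D-u)^+],\qquad \hat v^2=R_0[h^2+\lambda(l-\hat D)^+].
\]
Since $(r-\mathcal A)\hat D=f-\lambda(\hat D-u)^++\lambda(l-\hat D)^+$, we have $\hat v^2-\hat v^1=\hat D$. It follows that $\hat v^i=R_\lambda[h^i+\lambda\max\{\hat v^i,\hat v^j-g^{ij}\}]$ for $j=3-i$. In the variable $x$, this reads
\[
\hat v^i(x)=\mathbf E\Big[\int_0^{T_1}e^{-rs}h^i(X_s)ds+e^{-rT_1}\max\{\hat v^i,\hat v^j-g^{ij}\}(X_{T_1})\Big].
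\]
We iterate this identity along the arrival times. The remainder vanishes, because
\[
\mathbf E[e^{-rT_k}(1+X_{T_k})]=\Big(\frac\lambda{r+\lambda}\Big)^k+x\Big(\frac\lambda{r+\lambda-b}\Big)^k\longrightarrow0.
\]
So $\hat v^i$ dominates every payoff in (\ref{value}), with equality when a maximizing regime is always chosen. Thus $\hat v^i=v^i_\lambda$ and $\hat D=D$.

Passing to the limit in the fixed point equation gives
\[
(r+\lambda)D(\pm\infty)=f(\pm\infty)+\lambda\Pi(D(\pm\infty)).
\]
As $f(-\infty)<rl$ and $f(\infty)>ru$, we get $D(-\infty)<l$ and $D(\infty)>u$. Differentiating the convolution gives $D'\ge R_\lambda f'>0$. The thresholds are therefore $\alpha=D^{-1}(l)$ and $\beta=D^{-1}(u)$, and (\ref{fix}) holds.

On $[\beta,\infty)$ we have $(P-\partial)(N+\partial)(D-u)=f-ru$. The same equation holds on $(-\infty,\alpha]$ with $l$ in place of $u$. By the growth bound,
\begin{equation}\label{outer}
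(N+\partial)(D-u)=d_+(\cdot,\lambda)\ \text{ on }[\beta,\infty),\qquad (P-\partial)(D-l)=-d_-(\cdot,\lambda)\ \text{ on }(-\infty,\alpha].
\end{equation}
Evaluating at the thresholds shows that $D$ solves (\ref{match}).

Conversely, let $Y$ solve (\ref{match}) for some $\alpha<\beta$. Extend it to $\mathbb R$ by the first order equations (\ref{outer}). The extension is $C^2$ and $O(1+e^\xi)$. It satisfies $Y=R_\lambda[f+\lambda\tilde Y]$, where $\tilde Y$ equals $l$ to the left of $\alpha$, $Y$ on $[\alpha,\beta]$, and $u$ to the right of $\beta$. Hence $Y'=R_\lambda[f'+\lambda\mathbf 1_{(\alpha,\beta)}Y']$, and
\[
\max_{[\alpha,\beta]}(Y')^-\le\frac\lambda{r+\lambda}\max_{[\alpha,\beta]}(Y')^-.
\]
So $Y'\ge0$ on the band, and then everywhere. Thus $\tilde Y=\Pi(Y)$, which gives $Y=D$ and identifies $\alpha$ and $\beta$.\qed

\subsection{Proof of Proposition \ref{P2}}

By partial fractions, $B-1$ is the Laplace transform of a real linear combination $\psi$ of the functions $e^{-a_jy}$. Put $B_j(s)=(s-a_j)/(s+a_j)$. Telescoping gives
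\[
\frac{B(s)-B(t)}{s-t}=\sum_{j=1}^k\Big(\frac{\sqrt{2a_j}}{s+a_j}\prod_{i<j}B_i(s)\Big)\Big(\frac{\sqrt{2a_j}}{t+a_j}\prod_{i>j}B_i(t)\Big).
\]
The left-hand side is the double Laplace transform of $-\psi(y+y')$. The two factors in the $j$th term are Laplace transforms of continuous functions $e_j$ and $\tilde e_j$. These have unit $L^2$ norm by Plancherel's theorem, since $|B_i|=1$ on the imaginary axis. Therefore $-\psi(2y)=\sum_je_j(y)\tilde e_j(y)$, and the Cauchy--Schwarz inequality gives $\|\psi\|_{L^1}\le2k$.\qed

\end{document}
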